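# Almost Optimal Complexity for Gradient Constrained Problems on Polytopes with Bounded Loads and Smooth Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dirichlet energy is minimized subject to a pointwise bound on the Euclidean norm of the gradient. For a possibly nonconvex Lipschitz polytope in $\mathbb R^n$, $n\ge2$, a smooth positive threshold and a bounded load, we show that the solution can be computed up to an $H^1_0$-error $\varepsilon$ with $O(\varepsilon^{-n-\nu})$ arithmetic operations and data evaluations, for every $\nu>0$. For this class of loads, no deterministic method using linear information on the load has an exponent below $n$. The method rests on a splitting with a fixed, explicit penalty parameter. The current iterate predicts the rays along which the constraint acts, and this reduces each step to sparse minimum cost flow problems. Convergence is global in the energy norm and requires no lifting step, strict complementarity or regularity of the free boundary. The bound uses an almost linear time flow algorithm and is a theoretical one.

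## Introduction

In the simplest model of an elasto-plastic body, a quadratic energy is minimized while the gradient of the state may not exceed a yield threshold:

$$
\begin{aligned}
&\text{minimize } J(y):=\tfrac12\int_\Omega|\nabla y|^2\,dx-\int_\Omega fy\,dx\\
&\text{over } y\in M:=\{z\in H^1_0(\Omega): |\nabla z|\le\psi \text{ a.e. in }\Omega\}.
\end{aligned}\tag{P}
$$

We denote the unique solution by $y^*$ and assume throughout:

- **(A1)** $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded Lipschitz domain whose closure is a finite union of simplices.
- **(A2)** $\psi\in C^\infty(\mathbb R^n)$ has bounded derivatives of each order, and $0<\underline\psi\le\psi\le\overline\psi$.
- **(A3)** $f\in L^\infty(\Omega)$, and $\|f\|_{L^\infty}\le F$ for a given $F>0$.

Every positive function which is smooth on $\overline\Omega$ has an extension as in (A2).

Hintermüller and Rasch [18] relax the constraint by variable splitting or by Moreau–Yosida regularization, and follow the resulting path as the penalty parameter tends to infinity. Their splitting schemes have cheap steps but need many of them. Their semismooth Newton method needs few steps, but its function space analysis is local and assumes a lifting operator which is not constructed. Behind this comparison lies a basic question. How much work does it take to solve (P), and is it substantially more than for the Poisson equation?

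If $f$ and $\psi$ are constant, then (P) is equivalent to an obstacle problem [7], for which optimal discretizations [11] and nearly linear time solvers on graphs [10] exist. For general data the equivalence fails. Discretization errors are then studied in [14, 12, 2], either for a penalized problem or under regularity assumptions on the primal or dual solution. Among recent solvers, the Newton method of [4] is locally superlinearly convergent on each fixed mesh, and the proximal Galerkin method of [22] shows robust Newton iteration counts in experiments. We know of no earlier method with a proven work bound of almost optimal order for nonconstant loads, even for $\psi\equiv1$ on the unit square.

We prove such a bound. Under (A1)–(A3), accuracy $\varepsilon$ in $H^1_0(\Omega)$ is reached with

$$O(\varepsilon^{-n-\nu})\quad\text{operations, for every }\nu>0$$

(Theorem 4.3). Conversely, a deterministic method needs at least $c\,\varepsilon^{-n}$ linear measurements of $f$, already for loads which leave the constraint inactive (Proposition 4.4). In this setting the gradient constraint therefore does not change the complexity exponent.

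The proof has three parts.

1. We split the constraint into a two-sided obstacle condition and a Lipschitz condition for the metric $\psi|dx|$. The multiplier of the latter is a transport plan whose marginals have an explicit $L^\infty$-bound. Hence the penalty parameter can be kept fixed.
2. On a mesh of size $h$, the Lipschitz condition couples about $h^{-2n}$ pairs of points. Given any approximation $\tilde y$ and an integer $K$, we replace it by $O(K^n|\log h|^2)$ inequalities per element. For large $K$, the solution $v$ of the sparse problem satisfies
$$\|\nabla(v-y^*)\|^2\le c\big(h^2|\log h|+hE+K^{-2}E^2\big),\qquad E:=\|\nabla(\tilde y-y^*)\|.$$
This is the central estimate. It has the same norm on both sides, and $E$ need not be small.
3. All inequalities bound differences of two unknowns. Thus the sparse problem reduces to $O(|\log h|)$ minimum cost flow problems, which can be solved in almost linear time [9, 6].

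Several ingredients have a history. The link between gradient constraints and optimal transport is classical [13], and Section 1 is related to the regularity theory in [8, 19]. Selecting transport constraints from a coarse solution is the idea of [21, 23]. Routing through lattice "portals" goes back to Arora [3]. Related networks are used for geometric transport in [20, 15], where the number of arcs per point grows like a power of the inverse tolerance. Here it is polylogarithmic, because portals are placed only around predicted rays and the prediction error is absorbed by the strong convexity of $J$. For convex problems with difference constraints see [1].

*Notation.* We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $t^\pm=\max(0,\pm t)$. Functions in $H^1_0(\Omega)$ are extended by zero. Constants $c,c_0,c_1,\dots>0$ depend only on $\Omega$, $\psi$, $F$, the mesh family and the fixed penalty parameter $\gamma$. An *operation* is a real arithmetic operation, a square root, a comparison, a point evaluation of $\psi$ or one of its derivatives, or the evaluation of $(f,\varphi)$ for a nodal basis function $\varphi$. Rounding is done by bisection.

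Section 1 introduces the splitting and its optimality system. Section 2 constructs and analyzes the sparse problems, and Section 3 solves them. Section 4 contains the outer iteration and the complexity bounds.

## 1. A Metric Splitting

### 1.1. The Threshold as a Metric

For a Lipschitz curve $\xi$ in $\mathbb R^n$ let $L(\xi):=\int\psi(\xi)|\xi'|$. Let $d$ be the associated complete Riemannian distance, so that $\underline\psi|x-x'|\le d(x,x')\le\overline\psi|x-x'|$. We put

$$D:=\max(1,\overline\psi\operatorname{diam}\Omega),\qquad \Psi(x):=\min_{z\in\partial\Omega}d(x,z)\quad(x\in\overline\Omega).$$

By mollification, the zero extension of any $y\in M$ is $1$-Lipschitz for $d$ on $\mathbb R^n$. Hence $M=M_1\cap M_2$, where

$$
\begin{aligned}
M_1&:=\{z\in C(\overline\Omega): z(x')-z(x)\le d(x,x')\text{ for all }x,x'\in\overline\Omega\},\\
M_2&:=\{y\in H^1_0(\Omega):|y|\le\Psi\}.
\end{aligned}
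$$

Geodesics are parametrized by $\psi(\xi)|\xi'|=1$. Their momentum $p:=\psi(\xi)^2\xi'$ satisfies $p'=|\xi'|\nabla\psi(\xi)$. With the smooth map $X(x,w):=\exp_x(\psi(x)^{-2}w)$ we have

$$\xi(\tau)=X\big(\xi(\tau_0),(\tau-\tau_0)p(\tau_0)\big).\tag{1.1}$$

For $\psi\equiv1$ this map is $X(x,w)=x+w$.

**Lemma 1.1** *For a geodesic $\xi:[0,\lambda]\to\mathbb R^n$ and any Lipschitz $\zeta:[0,\lambda]\to\mathbb R^n$,*

$$L(\xi+\zeta)\le\lambda+p(\lambda)\cdot\zeta(\lambda)-p(0)\cdot\zeta(0)+c\int_0^\lambda\big(|\zeta|^2+|\zeta'|^2\big).$$

*Proof.* We have $|\xi'+\zeta'|\le|\xi'|+\xi'\cdot\zeta'/|\xi'|+|\zeta'|^2/(2|\xi'|)$. Together with Taylor's formula this gives

$$
\begin{aligned}
\psi(\xi+\zeta)|\xi'+\zeta'|&\le\psi(\xi)|\xi'+\zeta'|+\big(\psi(\xi+\zeta)-\psi(\xi)\big)|\xi'|+c|\zeta||\zeta'|\\
&\le1+p\cdot\zeta'+p'\cdot\zeta+c\big(|\zeta|^2+|\zeta'|^2\big).
\end{aligned}
$$

Integration proves the claim. ∎

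### 1.2. The Obstacle

Fix a triangulation of $\overline\Omega$, and call its $(n-1)$-simplices on $\partial\Omega$ facets. Let $\Sigma$ be the union of their relative boundaries, and let $\rho$ be the Euclidean distance to $\Sigma$.

Two different facets $\Gamma,\Gamma'$ are polytopes which meet at most in $\Sigma$. Thus $\rho\le c\max(\operatorname{dist}(\cdot,\Gamma),\operatorname{dist}(\cdot,\Gamma'))$ on $\overline\Omega$. Hence there is $c_0\in(0,\frac12]$ such that each ball

$$B_x:=B(x,c_0\rho(x)),\qquad x\in\Omega,$$

meets at most one facet. If it meets one, then $B_x\cap\partial\Omega=B_x\cap H$ for the hyperplane $H$ spanned by that facet, and $B_x\cap\Omega$ is the part of $B_x$ on one side of $H$.

Since $\Sigma$ has codimension two, $|\{\rho<r\}|\le cr^2$ for bounded $r$. Consequently, for $h\le\frac12$,

$$\int_{\{\rho<h\}}\rho^{-1}\le ch,\qquad\int_{\{h\le\rho\le2\operatorname{diam}\Omega\}}\rho^{-2}\le c|\log h|.\tag{1.2}$$

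Also $\Psi\le\overline\psi\rho$, and Hardy's inequality gives $\int_\Omega|v|/\rho\le c\|\nabla v\|$ for $v\in H^1_0(\Omega)$.

**Lemma 1.2** *The function $\Psi$ is locally semiconcave in $\Omega$, and $D^2\Psi\le c\rho^{-1}I$ in the sense of distributions.*

*Proof.* It suffices to find, for each $x\in\Omega$, a $C^2$-function touching $\Psi$ from above at $x$ whose Hessian there is at most $c/\rho(x)$.

Let $\xi$ be a shortest geodesic from $\partial\Omega$ to $x$, of length $\lambda=\Psi(x)$. Lemma 1.1 with $\zeta(\tau)=\tau u/\lambda$ yields

$$\Psi(x+u)\le\Psi(x)+p(\lambda)\cdot u+c|u|^2/\lambda.$$

For any fixed $c_1>0$, this settles the case $\lambda\ge c_1\rho(x)$.

Let $\lambda<c_1\rho(x)$ with $c_1$ small. For points near $x$, the $d$-nearest points of $\partial\Omega$ lie in $B_x$, and so do those of the corresponding hyperplane $H$. Hence $\Psi=d(\cdot,H)$ near $x$. For small $c_1$, the tubular neighborhood theorem shows that $d(\cdot,H)$ is smooth with bounded Hessian on $\Omega\cap\{0<d(\cdot,H)<c_1\operatorname{diam}\Omega\}$. As there are finitely many facets and $\rho$ is bounded on $\Omega$, the claim follows. ∎

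### 1.3. First-Order Optimality Conditions

We call a pair $(x,x')$ *tight* if $x\ne x'$ and $y^*(x')-y^*(x)=d(x,x')$. Let

$$\kappa:=\sup_{\mathbb R^n}(\Delta\psi)^+/\psi,\qquad\gamma^*:=\operatorname*{ess\,sup}f-\operatorname*{ess\,inf}f+\kappa D.$$

**Theorem 1.3** *There are functions $g,\mu$ with*

$$-\Delta y^*+g+\mu=f\ \text{ in }H^{-1}(\Omega),\qquad|g|\le\gamma^*,\qquad|\mu|\le c/\rho,\qquad\mu y^*=|\mu|\Psi.\tag{OC}$$

*Moreover, there is a measure $\pi\ge0$ on $\overline\Omega\times\overline\Omega$, concentrated on tight pairs, with first marginal $g^-dx$ and second marginal $g^+dx$.*

*Proof. Step 1: regularization.* Let $P$ be the $L^2$-projection onto the closed convex set $M_1$. For $\beta>0$ let $y_\beta$ minimize $J(y)+\frac\beta2\|y-Py\|^2$ over $M_2$, and put $g_\beta:=\beta(y_\beta-Py_\beta)\in L^\infty(\Omega)$. Then $y_\beta$ solves the obstacle problem on $M_2$ with load $f-g_\beta$.

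We use the bounded penalty argument of Lewy–Stampacchia type. Set $k:=|f-g_\beta|+c/\rho$, where $\Delta\Psi\le c/\rho$ by Lemma 1.2. Let $w$ minimize

$$\tfrac12\|\nabla w\|^2-(f-g_\beta,w)+\int_\Omega k\,(|w|-\Psi)^+$$

over $H^1_0(\Omega)$. The last term is continuous by Hardy's inequality. Hence $-\Delta w+k\chi=f-g_\beta$, where $\chi(x)$ is a subgradient of $(|\cdot|-\Psi(x))^+$ at $w(x)$. Testing with $(w-\Psi)^+$ gives

$$\|\nabla(w-\Psi)^+\|^2\le\int_\Omega(f-g_\beta-k+c/\rho)(w-\Psi)^+\le0.$$

Likewise $w\ge-\Psi$. Thus $w\in M_2$, and so $w=y_\beta$. With $\mu_\beta:=k\chi$ we obtain

$$-\Delta y_\beta+g_\beta+\mu_\beta=f,\qquad|\mu_\beta|\le|f-g_\beta|+c/\rho,\qquad\mu_\beta y_\beta=|\mu_\beta|\Psi.\tag{1.3}$$

By interior regularity and $|y_\beta|\le\Psi$, both $y_\beta$ and $g_\beta$ are continuous on $\overline\Omega$.

*Step 2: a uniform bound.* Let

$$\alpha:=\max_{x,x'\in\overline\Omega}\{y_\beta(x')-y_\beta(x)-d(x,x')\}\ge0.$$

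The function $z:=\min_x\{y_\beta(x)+d(x,\cdot)\}$ lies in $M_1$, and $z\le y_\beta\le z+\alpha$. The truncation $\max(z,\min(Py_\beta,z+\alpha))$ also lies in $M_1$ and is pointwise at least as close to $y_\beta$ as $Py_\beta$ is. It therefore equals $Py_\beta$, whence $|g_\beta|\le\beta\alpha$.

Suppose that $\beta\alpha>\gamma^*$, and let $(x,x')$ attain the maximum. Since $\pm\Psi\in M_1$ and $\alpha>0$, we have $y_\beta(x')>-\Psi(x')$ and $y_\beta(x)<\Psi(x)$. So $x,x'\in\Omega$, with $\mu_\beta\ge0$ near $x'$ and $\mu_\beta\le0$ near $x$. For a shortest geodesic $\xi$ from $x$ to $x'$, the function

$$U(u):=y_\beta(x'+u)-y_\beta(x+u)-L(\xi+u)$$

has a local maximum at $u=0$. By (1.3), for a.e. small $u$,

$$\Delta U(u)\ge g_\beta(x'+u)-g_\beta(x+u)-f(x'+u)+f(x+u)-\kappa L(\xi+u).$$

As $Py_\beta\in M_1$, we have $g_\beta(x')-g_\beta(x)\ge\beta\alpha>\gamma^*$. By continuity, $\Delta U$ has a positive lower bound near $0$. This is impossible at a maximum. Hence $|g_\beta|\le\gamma^*$.

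*Step 3: the limit.* Comparison with $0$ shows that $\{y_\beta\}$ is bounded in $H^1_0(\Omega)$. Along a sequence $\beta\to\infty$, we have $y_\beta\to y$ weakly in $H^1_0$, strongly in $L^2$ and a.e., while $g_\beta\to g$ and $\rho\mu_\beta\to\rho\mu$ weakly-$*$ in $L^\infty$. Since also $Py_\beta\to y$ in $L^2$, we get $y\in M$, $-\Delta y+g+\mu=f$, and

$$(g,z-y)\le0\qquad\text{for all }z\in M_1.\tag{1.4}$$

By dominated convergence, $y_\beta/\rho\to y/\rho$ in $L^1$. Thus $\int\mu y=\lim\int|\mu_\beta|\Psi\ge\int|\mu|\Psi$, which implies $\mu y=|\mu|\Psi$. It follows that $\int(g+\mu)(z-y)\le0$ for all $z\in M$. Hence $y=y^*$.

*Step 4: the plan.* By (1.4), $\int g=0$ and $y^*$ maximizes $(g,\cdot)$ over $M_1$. Kantorovich–Rubinstein duality [24, Ch. 1] provides a measure $\pi$ with the stated marginals and $\int d(x,x')\,d\pi=(g,y^*)$. So $y^*(x')-y^*(x)=d(x,x')$ holds $\pi$-a.e. The diagonal is a null set because the marginals are mutually singular. ∎

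For constant $f$ and $\psi$ we have $\gamma^*=0$, and we recover the equivalence with the obstacle problem [7].

By (OC), $y^*\in C^1(\Omega)$. For $h=2^{-\ell}$, $\ell\ge1$, we define

$$\eta_h:=h\sqrt\ell,\qquad\omega(x):=\sup\{|\nabla y^*(z)-\nabla y^*(x)|: z\in\Omega,\ |z-x|\le(n+2)h\}.$$

**Lemma 1.4** *It holds that $\|\omega\|\le c\eta_h$.*

*Proof.* Let $r:=(n+2)h$, and let $x\in\Omega$ satisfy $c_0\rho(x)\ge8r$. On $B_x\cap\Omega$ we have $|\nabla y^*|\le\overline\psi$ and $|\Delta y^*|\le c/\rho(x)$. After odd reflection, if $B_x$ meets the boundary, we obtain a function $y$ with these bounds on all of $B_x$.

Put $q:=2n$. The interior Calderón–Zygmund estimate [16, Ch. 9] gives $\int_{\frac12B_x}|D^2y|^q\le c\rho(x)^{n-q}$. By Morrey's inequality,

$$\omega(z)^q\le cr^{q-n}\int_{B(z,2r)}|D^2y|^q\qquad\text{for }z\in\tfrac14B_x\cap\Omega.$$

Integrating in $z$ and using Hölder's inequality, we find

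$$\int_{\frac14B_x\cap\Omega}\omega^2\le cr^2\rho(x)^{n-2}\le cr^2\int_{\frac14B_x}\rho^{-2}.$$

Cover $\Omega\cap\{c_0\rho\ge8r\}$ by such balls $\frac14B_x$ with bounded overlap and apply (1.2). The rest of $\Omega$ has measure at most $ch^2$, and $\omega\le2\overline\psi$ there. ∎

## 2. Sparse Discrete Problems

### 2.1. Construction

Let $\mathcal T_h$, $h=2^{-\ell}$, be nested conforming triangulations, obtained by uniform refinement, with $\operatorname{diam}T\le h$ and $|T|\ge ch^n$. Let $V_h\subset H^1_0(\Omega)$ be the space of continuous piecewise affine functions, and $I_h$ the nodal interpolation operator. For each element $T$ we fix a vertex $x_T$. We also fix an integer $\gamma\ge2F+\kappa D$, so that $\gamma\ge\gamma^*$.

The construction depends on an arbitrary $\tilde y\in V_h$ and an integer $K\ge n$. Let $p_T$ be the projection of $\nabla\tilde y|_T$ onto $\{|p|\le\overline\psi\}$, and let

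$$\mathcal S:=\{2^jh: j=0,1,2,\dots\}\cap(0,D].$$

*Anchors.* The anchors of $T$ are $x_T$ and the points

$$X\big(x_T,(\sigma-\tilde y(x_T))\,p_T\big),\qquad\sigma\in t\mathbb Z,\quad|\sigma-\tilde y(x_T)|\le4t,\quad t\in\mathcal S,\tag{2.1}$$

each computed up to an error $h$. The point (2.1) predicts where the ray through $T$ reaches the level $\sigma$.

*Portals.* The set $\mathcal P_T$ consists of all points $m$ such that $|m-x_T|\le(n+1+1/\underline\psi)D$ and

$$m\in s\mathbb Z^n,\quad|m-a|\le Ks\qquad\text{for some }s\in\mathcal S\text{ and some anchor }a\text{ of }T.$$

There are $O(\ell)$ anchors and $O(\ell)$ scales, so

$$\#\mathcal P_T\le cK^n\ell^2.\tag{2.2}$$

*Lengths.* For $m\in\mathcal P_T$ define

$$d^\pm(T,m):=\min_{|u|\le(n+1)h}\{d(x_T+u,m)\mp p_T\cdot u\}.$$

The shift $u$ allows a whole ray to be translated onto a portal. This costs $O(h^2)$, whereas bending a ray of length $\lambda$ by $h$ would cost about $h^2/\lambda$.

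We work with rounded values $d_h^\pm\in h^2\mathbb Z$ satisfying $|d_h^\pm-d^\pm|\le h^2$. At interior nodes $a$ we use $\Psi_h(a)\in h^2\mathbb Z$ with $0\le\Psi_h(a)-\Psi(a)\le2h^2$.

*The discrete problem.* The splitting variable is a real function $z$ on $\bigcup_T\mathcal P_T$. For $v\in V_h$ let

$$
\begin{aligned}
r_T^-(v,z)&:=\max_{m\in\mathcal P_T}\big(z(m)-v(x_T)-d_h^-(T,m)\big)^+,\\
r_T^+(v,z)&:=\max_{m\in\mathcal P_T}\big(v(x_T)-z(m)-d_h^+(T,m)\big)^+,
\end{aligned}
$$

and $\Phi(v):=\min_z h^n\sum_T(r_T^-+r_T^+)(v,z)$. The minimum is attained, since the objective is polyhedral and nonnegative, and $\Phi$ is convex. We consider

$$
\begin{aligned}
&\text{minimize }J_h(v):=J(v)+\gamma\Phi(v)\\
&\text{over }M_{2,h}:=\{v\in V_h:|v(a)|\le\Psi_h(a)\text{ at all interior nodes }a\}.
\end{aligned}\tag{P$_h$}
$$

This problem has a unique solution. In the remainder of the section we write

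$$e:=\tilde y-y^*,\qquad E:=\|\nabla e\|,\qquad Q:=\eta_h^2+hE+K^{-2}E^2.$$

Let $G$ be the Hardy–Littlewood maximal function of $|\nabla e|$, so that $\|G\|\le cE$. As $e$ is continuous, the pointwise Sobolev inequality (see [17]) holds for all $x,x'$:

$$|e(x)-e(x')|\le c|x-x'|\,\big(G(x)+G(x')\big).\tag{2.3}$$

In the interior of $T$ the gradient $\nabla e$ is continuous, and therefore

$$|p_T-\nabla y^*(x)|\le|\nabla e(x)|\le G(x)\qquad(x\in\operatorname{int}T).\tag{2.4}$$

Finally, (OC) gives for all $v\in H^1_0(\Omega)$

$$J(v)-J(y^*)=\tfrac12\|\nabla(v-y^*)\|^2-\int_\Omega(g+\mu)(v-y^*).\tag{2.5}$$

### 2.2. Consistency

Put $y_I:=I_hy^*\in M_{2,h}$ and

$$b_T:=\max_{|u|\le(n+1)h}|y^*(x_T+u)-y^*(x_T)-p_T\cdot u|.$$

**Lemma 2.1** *We have*

$$\|\nabla(y_I-y^*)\|^2+\int_\Omega\frac{|y_I-y^*|}\rho\le c\eta_h^2,\qquad h^n\sum_Tb_T\le cQ,\qquad J_h(y_I)\le J(y^*)+cQ.$$

*Proof.* Let $x\in\operatorname{int}T$. Subtracting from $y^*$ its tangent plane at $x$ shows that $|\nabla(y_I-y^*)(x)|\le c\omega(x)$ and $|(y_I-y^*)(x)|\le h\omega(x)$. By (1.2) and $\omega\le2\overline\psi$,

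$$\int_\Omega h\omega/\rho\le ch^2+ch\sqrt\ell\,\|\omega\|.$$

The first claim now follows from Lemma 1.4.

If $\overline B(x_T,(n+1)h)\subset\Omega$, then (2.4) gives $b_T\le ch(\omega(x)+G(x))$ for all $x\in\operatorname{int}T$. There are at most $ch^{1-n}$ other elements, and for these $b_T\le ch$. Hence $h^n\sum_Tb_T\le ch(\eta_h+E)\le cQ$.

Since $y^*$ is $1$-Lipschitz for $d$ on $\mathbb R^n$, the choice $z(m)=y^*(m)$ gives $r_T^\pm(y_I,z)\le b_T+h^2$. So $\Phi(y_I)\le cQ$. The last claim follows from (2.5), the first claim and $|g+\mu|\le c/\rho$. ∎

### 2.3. Routing of Tight Pairs

We next show that the few constraints retained in (P$_h$) nearly imply the Lipschitz condition for each tight pair.

Let $(x,x')$ be tight, with $x\in\operatorname{int}T$ and $x'\in\operatorname{int}T'$. Let $\xi:[0,\lambda]\to\mathbb R^n$ be a shortest geodesic from $x$ to $x'$, and put

$$\theta:=G(x)+G(x').$$

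Tightness implies $y^*(\xi(\tau))=y^*(x)+\tau$. Differentiating at the endpoints and using $|\nabla y^*|\le\psi$, we obtain $\nabla y^*(x)=p(0)$ and $\nabla y^*(x')=p(\lambda)$. Thus (2.4) yields

$$|p_T-p(0)|+|p_{T'}-p(\lambda)|\le\theta.\tag{2.6}$$

**Lemma 2.2** *There is $K_0\ge n$, depending only on $\Omega$ and $\psi$, such that the following holds for $K\ge K_0$. There exist $\tau\in[\lambda/4,3\lambda/4]$, $s\in\mathcal S$ and $m\in\mathcal P_T\cap\mathcal P_{T'}$ with*

$$|m-\xi(\tau)|\le ns,\qquad\text{and}\qquad s=h\ \text{ or }\ s\le c\lambda\theta/K.$$

*Proof.* We first find $\tau\in[\lambda/4,3\lambda/4]$ and anchors $a$ of $T$ and $a'$ of $T'$ such that

$$\max\big(|a-\xi(\tau)|,|a'-\xi(\tau)|\big)\le c_2\big(h+\lambda\min(\theta,1)\big).\tag{2.7}$$

Let $c_3\in(0,\frac14]$ be a small constant, fixed below. If $h\ge c_3\lambda$ or $\theta\ge c_3$, then (2.7) holds with $a=x_T$, $a'=x_{T'}$ and $\tau=\lambda/2$.

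Otherwise choose $t\in\mathcal S$ with $\lambda/4<t\le\lambda/2$, and then $\sigma\in t\mathbb Z$ such that

$$\tau:=\sigma-\tilde y(x)\in[\lambda/4,3\lambda/4].$$

Tightness gives $\sigma-\tilde y(x')=\tau-\lambda+e(x)-e(x')$. By (2.4), $|\nabla\tilde y|\le\overline\psi+1$ on $T$ and $T'$. Together with (2.3) this shows

$$|\sigma-\tilde y(x_T)-\tau|+|\sigma-\tilde y(x_{T'})-(\tau-\lambda)|\le c(h+\lambda\theta),\tag{2.8}$$

with $c$ independent of $c_3$. For small $c_3$ the right-hand side is at most $\lambda/4$. Then $|\sigma-\tilde y(x_T)|$ and $|\sigma-\tilde y(x_{T'})|$ are at most $\lambda<4t$. So the same level $\sigma$ defines anchors $a$ and $a'$ by (2.1). By (1.1),

$$\xi(\tau)=X(x,\tau p(0))=X(x',(\tau-\lambda)p(\lambda)).$$

As $X$ is Lipschitz on bounded sets, (2.6) and (2.8) imply (2.7).

Now let $K\ge K_0:=\max(n,8c_2)$. Let $s$ be the smallest number $2^jh$, $j\ge0$, with

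$$Ks\ge2c_2\big(h+\lambda\min(\theta,1)\big).$$

If $s>h$, minimality gives $Ks<4c_2h+4c_2\lambda\min(\theta,1)$. Since $4c_2h\le Ks/2$, it follows that $s\le8c_2\lambda\min(\theta,1)/K\le D$. In both cases $s\in\mathcal S$.

Let $m$ be a point of $s\mathbb Z^n$ nearest to $\xi(\tau)$. Then $|m-\xi(\tau)|\le ns/2\le Ks/2$, so $m$ is within $Ks$ of both anchors. Its distance to $x_T$ and to $x_{T'}$ is at most $nD+D/\underline\psi+h$. Hence $m\in\mathcal P_T\cap\mathcal P_{T'}$. ∎

**Lemma 2.3** *For $K\ge K_0$, the portal $m$ of Lemma 2.2 satisfies*

$$d^-(T,m)+d^+(T',m)\le y^*(x_{T'})-y^*(x_T)+b_T+b_{T'}+c\big(h^2+h\theta+K^{-2}\theta^2\big).$$

*Proof.* If $s=h$, let $\zeta$ be the constant $m-\xi(\tau)$. Otherwise let $\zeta$ be affine on $[0,\tau]$ and on $[\tau,\lambda]$, with $\zeta(0)=\zeta(\lambda)=0$ and $\zeta(\tau)=m-\xi(\tau)$. In the second case $\int(|\zeta|^2+|\zeta'|^2)\le cs^2/\lambda$. In both cases the curve $\xi+\zeta$ passes through $m$, and

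$$|\zeta(0)|,\ |\zeta(\lambda)|\le nh,\qquad\int_0^\lambda\big(|\zeta|^2+|\zeta'|^2\big)\le c\big(h^2+K^{-2}\theta^2\big).$$

The shifts $u:=x+\zeta(0)-x_T$ and $u':=x'+\zeta(\lambda)-x_{T'}$ are admissible in the definition of $d^\pm$. By Lemma 1.1 and $\lambda=y^*(x')-y^*(x)$,

$$
\begin{aligned}
d^-(T,m)+d^+(T',m)&\le L(\xi+\zeta)+p_T\cdot u-p_{T'}\cdot u'\\
&\le\big[y^*(x')-p_{T'}\cdot(x'-x_{T'})\big]-\big[y^*(x)-p_T\cdot(x-x_T)\big]\\
&\quad+(p_T-p(0))\cdot\zeta(0)-(p_{T'}-p(\lambda))\cdot\zeta(\lambda)+c\big(h^2+K^{-2}\theta^2\big).
\end{aligned}
$$

The two brackets differ from $y^*(x_{T'})$ and $y^*(x_T)$ by at most $b_{T'}$ and $b_T$, respectively. The terms containing $\zeta$ are at most $nh\theta$ by (2.6). ∎

### 2.4. A Global Error Estimate

**Theorem 2.4** *Assume (A1)–(A3). Let $K\ge K_0$, and let $\tilde y\in V_h$ be arbitrary. If $v\in M_{2,h}$ satisfies $J_h(v)\le\min_{M_{2,h}}J_h+\delta$, then*

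$$\|\nabla(v-y^*)\|^2+|J_h(v)-J(y^*)|\le c\big(\eta_h^2+hE+K^{-2}E^2+\delta\big).$$

*The constant is independent of $h$, $K$, $\delta$ and $\tilde y$.*

*Proof.* We bound the two multiplier terms in (2.5). Let $z$ attain $\Phi(v)$, and put $w:=v-y_I$. For a tight pair as in Section 2.3 and its common portal $m$, the definition of $r^\pm$ gives

$$v(x_{T'})-v(x_T)\le d_h^-(T,m)+d_h^+(T',m)+r_T^-+r_{T'}^+.$$

Hence, by Lemma 2.3,

$$w(x_{T'})-w(x_T)\le r_T^-+r_{T'}^++b_T+b_{T'}+c\big(h^2+h\theta+K^{-2}\theta^2\big).$$

This holds for $\pi$-a.e. pair, because the marginals of $\pi$ are absolutely continuous. Their densities are at most $\gamma$, so each gives mass at most $\gamma h^n$ to an element. Moreover $\int\theta\,d\pi\le cE$ and $\int\theta^2d\pi\le cE^2$.

Let $\bar w$ equal $w(x_T)$ on $T$. Integration against $\pi$ and Lemma 2.1 yield

$$(g,\bar w)\le\gamma\Phi(v)+cQ.$$

Since $|w-\bar w|\le h|\nabla w|$, the interpolation bounds of Lemma 2.1 then give

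$$(g,v-y^*)\le\gamma\Phi(v)+ch\|\nabla(v-y^*)\|+cQ.\tag{2.9}$$

For the obstacle term we use

$$I_h\Psi-\Psi\le ch^2/(\rho+h).$$

Where $\rho\ge2h$, this follows from Lemma 1.2 on the element containing the point. Elsewhere it follows from the Lipschitz continuity of $\Psi$. As $|v|\le I_h\Psi+2h^2$, (OC) and (1.2) imply

$$\int_\Omega\mu(v-y^*)\le\int_\Omega|\mu|(|v|-\Psi)\le c\int_\Omega\frac{h^2}{\rho(\rho+h)}\le c\eta_h^2.\tag{2.10}$$

Inserting (2.9) and (2.10) into (2.5) and using Young's inequality, we obtain

$$J_h(v)-J(y^*)\ge\tfrac14\|\nabla(v-y^*)\|^2-cQ.$$

On the other hand, $J_h(v)\le J_h(y_I)+\delta\le J(y^*)+cQ+\delta$ by Lemma 2.1. These two inequalities prove the theorem. ∎

Since $hE\le K^{-2}E^2+K^2h^2$, the exact solution $v$ of (P$_h$) satisfies

$$\|\nabla(v-y^*)\|\le\frac cK\|\nabla(\tilde y-y^*)\|+c(Kh+\eta_h).$$

Up to a discretization error, one step thus reduces the error by any prescribed factor, from any starting point and on every mesh.

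## 3. Solution by Network Flows

### 3.1. Statement of the Algorithm

Sums over $ab$ extend over the edges of $\mathcal T_h$. By shape regularity there are an integer $A$ and a number $A'\ge\frac12$, independent of $h$, with

$$\tfrac12\|\nabla w\|^2\le Ah^{n-2}\sum_{ab}(w(a)-w(b))^2\le A'\|\nabla w\|^2\qquad(w\in V_h).$$

Let $\phi$ be the piecewise affine interpolant of $t^2$ at $0,\pm h^2,\pm2h^2,\pm4h^2,\dots$, up to the first of these points exceeding $4\max\Psi_h$. It is continued affinely beyond. Then $\phi$ is convex, has $O(\ell)$ breakpoints, and has breakpoints and slopes in $h^2\mathbb Z$. Moreover,

$$t^2\le\phi(t)\le2t^2+h^4\qquad\text{for }|t|\le4\max\Psi_h.\tag{3.1}$$

**Algorithm 3.1 (Inner Algorithm)**

i) *Initialization.* Set $v_0:=0$ and $k:=0$.

ii) *Linearization.* For each interior node $a$ with basis function $\varphi_a$, choose $j_a\in h^{n+2}\mathbb Z$ with $|j_a-J'(v_k)\varphi_a|\le h^{n+2}$.

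iii) *Flow Step.* Writing $w=v-v_k$, compute a minimizer $v_{k+1}$ over $M_{2,h}$, with nodal values in $h^2\mathbb Z$, of

$$W_k(v):=J(v_k)+\sum_aj_aw(a)+Ah^{n-2}\sum_{ab}\phi\big(w(a)-w(b)\big)+\gamma\Phi(v).$$

iv) *Stopping Criterion.* Set $k:=k+1$. If $k\ge32A'\ell$, return $v_k$. Otherwise go to ii).

### 3.2. Well-Definedness and Convergence

**Lemma 3.2** *A minimizer as in step iii) exists. It is obtained, together with $\Phi(v_{k+1})$, from two minimum cost flow problems. These have at most $N:=cK^n\ell^2h^{-n}$ arcs and integer data bounded by $N^c$.*

*Proof.* We introduce two further unknowns $z_T^\pm$ per element and write

$$
\begin{aligned}
r_T^-&=\min\{(z_T^--v(x_T))^+: z(m)-z_T^-\le d_h^-(T,m)\text{ for all }m\in\mathcal P_T\},\\
r_T^+&=\min\{(v(x_T)-z_T^+)^+: z_T^+-z(m)\le d_h^+(T,m)\text{ for all }m\in\mathcal P_T\}.
\end{aligned}
$$

The function $\phi$ is a nonnegative combination of $O(\ell)$ terms $(\pm t-t_i)^+$. On $M_{2,h}$, the term $j_av(a)$ equals $|j_a|(\operatorname{sign}(j_a)v(a)+\Psi_h(a))^+$ up to a constant. We merge the boundary nodes into one ground node of value $0$ and collect all unknowns in a vector $Z$. Step iii) becomes

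$$\text{minimize }\sum_{(i,j)}u_{ij}\,(Z_j-Z_i-C_{ij})^+.\tag{3.2}$$

Here parallel arcs are allowed, and $u_{ij}=\infty$ encodes the constraint $Z_j-Z_i\le C_{ij}$. The number of arcs is bounded by (2.2). The costs $C_{ij}$ lie in $h^2\mathbb Z$, the finite capacities $u_{ij}$ lie in $h^{n+2}\mathbb Z$, and both are bounded by $c$. Scaling makes them integers.

Problem (3.2) is the linear programming dual of minimizing $\sum C_{ij}q_{ij}$ over circulations with $0\le q\le u$. Since the constraints in (3.2) can be satisfied, every cycle of infinite capacity has nonnegative cost. Hence some optimal circulation decomposes into cycles which each contain an arc of finite capacity. Replacing $\infty$ by the sum of the finite capacities therefore preserves the optimal value. So one flow computation gives a circulation $q$ which is optimal for the original capacities.

The residual network of $q$ has no negative cycle. Add a source with arcs of cost zero to all nodes. The shortest path distances from this source lie in $h^2\mathbb Z$ and satisfy complementary slackness with $q$. After subtracting the value at the ground node, they solve (3.2).

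To find these distances, send one unit from the source to every node at minimum cost, with all capacities equal to the number of nodes. This has the same optimal value as the uncapacitated problem. Hence, along each arc carrying flow, the distance increases exactly by the cost of the arc. Every node is reached along such arcs, so a graph search gives all distances. ∎

**Proposition 3.3** *The output $v$ of Algorithm 3.1 satisfies $J_h(v)\le\min_{M_{2,h}}J_h+ch^2$.*

*Proof.* There are at most $ch^{-n}$ nodes and edges, and the functions in $M_{2,h}$ are uniformly bounded. Thus (3.1) implies, for $v\in M_{2,h}$,

$$J_h(v)-ch^2\le W_k(v)\le J_h(v)+2A'\|\nabla(v-v_k)\|^2+ch^2.$$

Let $\hat v$ solve (P$_h$), and let $\delta_k:=J_h(v_k)-J_h(\hat v)$. Strong convexity gives $\delta_k\ge\frac12\|\nabla(v_k-\hat v)\|^2$. We compare $v_{k+1}$ with $v_k+\vartheta(\hat v-v_k)$ for $\vartheta=1/(8A')$ and obtain

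$$\delta_{k+1}\le(1-\vartheta+4A'\vartheta^2)\delta_k+ch^2=\Big(1-\frac1{16A'}\Big)\delta_k+ch^2.$$

Taking $z=0$ shows $\Phi(0)\le ch$, and $J\ge-c$. Hence $\delta_0\le c$. For $k\ge32A'\ell$ we get $\delta_k\le c\exp(-2\ell)+ch^2\le ch^2$. ∎

For the flow problems we use the following result of van den Brand et al.

**Theorem 3.4** ([6, Theorem 1.1]) *Consider a graph with $N$ arcs, integer demands and capacities bounded by $U$, and integer costs bounded by $C$ in absolute value. An exact minimum cost flow can be computed deterministically in time $N^{1+o(1)}\log U\log C$.*

### 3.3. Assembly of the Network

**Lemma 3.5** *For every $\nu>0$, each anchor and each of the numbers $d_h^\pm(T,m)$ and $\Psi_h(a)$ can be computed with at most $c(\nu)h^{-\nu}$ operations.*

*Proof.* Fix an integer $k$ and a tolerance $\delta\in(0,\frac12)$. All points which occur lie in a fixed bounded set. For two such points,

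$$d(x,z)=\min\{|w|/\psi(x):X(x,w)=z\},$$

and $w$ may be restricted to a fixed cube $Y$. We choose $Y$ to contain the second arguments in (2.1) as well.

Given $x$, divide $Y$ into $O(\delta^{-n/k})$ closed cubes whose side is a small multiple of $\delta^{1/k}$. At each center, compute the derivatives of $X(x,\cdot)$ of order less than $k$, up to a small multiple of $\delta$. The Taylor method of order $k$, applied to the geodesic equation and its variational equations, does this in $O(\delta^{-1/k})$ steps. On each small cube we obtain a polynomial $\hat X$ with $|\hat X-X(x,\cdot)|\le\delta$. This provides the anchors.

The other quantities reduce to boundedly many minima of the form $\min_{z\in B}\{d(x,z)+p\cdot z\}$, where $B$ is a ball or a facet and $|p|\le\overline\psi$. Such a minimum differs by at most $2\overline\psi\delta$ from

$$\min\big\{|w|/\psi(x)+p\cdot z:\ z\in B,\ w\in Y,\ |\hat X(w)-z|\le\delta\big\}.$$

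On one small cube, the statement that this value is at most a given number is a first-order formula over the reals, of size bounded in terms of $n$ and $k$. By quantifier elimination [5], it is decided by the signs of a fixed finite list of polynomials in the data. This takes a bounded number of operations.

Bisection therefore gives the minimum up to $c\delta$, with $O(\delta^{-(n+1)/k}|\log\delta|)$ operations in total. It remains to take $\delta$ as a small multiple of $h^2$, to round, and to choose $k$ large. ∎

## 4. Path-Following in the Mesh Size

### 4.1. The Outer Iteration

As $\gamma$ is fixed, the mesh size is the only path parameter. One sparse problem per mesh suffices.

**Algorithm 4.1 (Outer Algorithm)**

i) *Initialization.* Set $y_0:=0$ and $\ell:=1$.

ii) *Prediction.* Assemble (P$_h$) for $h=2^{-\ell}$, $\tilde y=y_{\ell-1}$ and $K=n+\ell$.

iii) *Inner Algorithm.* Let $y_\ell$ be the output of Algorithm 3.1.

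iv) *Refine or Stop.* Stop if the prescribed final level is reached. Otherwise set $\ell:=\ell+1$ and go to ii).

**Theorem 4.2** *Under (A1)–(A3), for all $\ell\ge1$ and $h=2^{-\ell}$,*

$$\|\nabla(y_\ell-y^*)\|^2+|J_h(y_\ell)-J(y^*)|\le ch^2|\log h|.$$

*Level $\ell$ requires $O(\ell)$ minimum cost flow problems, each with $O(\ell^{n+2}h^{-n})$ arcs.*

*Proof.* Let $\alpha_\ell^2$ be the left-hand side divided by $\eta_h^2$. We have $h\le\eta_h$ and, for $\ell\ge2$, $\eta_{2h}\le2\eta_h$. Once $n+\ell\ge K_0$, Theorem 2.4 and Proposition 3.3 give

$$\alpha_\ell^2\le c\big(1+\alpha_{\ell-1}+\ell^{-2}\alpha_{\ell-1}^2\big).$$

Hence there is $\ell_0\le c$ with $\alpha_\ell^2\le c+\frac12\alpha_{\ell-1}^2$ for $\ell>\ell_0$. For $\ell\le\ell_0$, the inclusion $y_\ell\in M_{2,h}$ gives $|y_\ell|\le c$ and $|\nabla y_\ell|\le c2^{\ell_0}$, and thus $\alpha_\ell\le c$. By induction, $\alpha_\ell\le c$ for all $\ell$. The count of flow problems and arcs follows from the stopping rule of Algorithm 3.1 and Lemma 3.2. ∎

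### 4.2. Complexity

We can now state the main result.

**Theorem 4.3** *Let $\Omega$ and $\psi$ satisfy (A1) and (A2), and let $F,\nu>0$. There is a deterministic algorithm which, for every $f$ with $\|f\|_{L^\infty}\le F$ and every $\varepsilon\in(0,\frac12)$, computes a piecewise affine $y_\varepsilon\in H^1_0(\Omega)$ and a number $J_\varepsilon$ with*

$$\|\nabla(y_\varepsilon-y^*)\|\le\varepsilon,\qquad|J_\varepsilon-J(y^*)|\le\varepsilon^2.$$

*It uses at most $C(\Omega,\psi,F,\nu)\,\varepsilon^{-n-\nu}$ operations.*

*Proof.* Run Algorithm 4.1 up to the first level at which the bound of Theorem 4.2 is at most $\varepsilon^2$. On that level $h^{-1}\le c\varepsilon^{-1}|\log\varepsilon|^{1/2}$.

On any level, the assembly costs $O(h^{-n-\nu/2})$ operations by (2.2) and Lemma 3.5. Coinciding portals are identified by sorting. The flow problems cost $O(h^{-n-\nu/2})$ as well, by Lemma 3.2 and Theorem 3.4. Summation over the levels gives the assertion. ∎

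As with the penalty methods of [18], $y_\varepsilon$ need not lie in $M$. The pointwise projection of $\nabla y_\varepsilon$ onto $\{|p|\le\psi\}$ satisfies the threshold exactly and is also within $\varepsilon$ of $\nabla y^*$ in $L^2$.

The exponent $n$ is optimal, by a standard argument from information-based complexity.

**Proposition 4.4** *Fix $\Omega$, $\psi$ and $F$ as in Theorem 4.3. Suppose that a deterministic algorithm accesses $f$ only through at most $N\ge1$ adaptively chosen linear functionals, and has $H^1_0$-error at most $\varepsilon$ whenever $\|f\|_{L^\infty}\le F$. Then $N\ge c\varepsilon^{-n}$.*

*Proof.* Choose $2N$ disjoint cubes $x_j+(0,r)^n\subset\Omega$ with $cN^{-1/n}\le r\le1$. Fix $0\ne\chi\in C_c^\infty((0,1)^n)$ with $|\Delta\chi|\le F$ and $|\nabla\chi|<\underline\psi$. For $\alpha\in[-1,1]^{2N}$, the function

$$y_\alpha(x):=r^2\sum_j\alpha_j\,\chi\big((x-x_j)/r\big)$$

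solves (P) for the admissible load $f_\alpha:=-\Delta y_\alpha$.

Consider the functionals which the algorithm uses for $f=0$. The vectors $\alpha$ for which they all vanish on $f_\alpha$ form a nonempty polytope. At a vertex of this polytope, at least $N$ components of $\alpha$ equal $\pm1$. The algorithm returns the same output for $f_\alpha$ as for $0$. Hence

$$2\varepsilon\ge\|\nabla y_\alpha\|\ge cN^{1/2}r^{1+n/2}\ge cN^{-1/n}.$$

This proves the claim. ∎

## 5. Conclusions

For bounded loads and smooth positive thresholds on Lipschitz polytopes, problem (P) has complexity exponent $n$, and the lower bound comes from purely elastic instances. The method avoids two difficulties of Moreau–Yosida path-following. The penalty parameter stays fixed because the transport multiplier has bounded marginals. No lifting is needed because a wrong prediction of the rays is controlled by the energy norm of the previous error.

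We report no numerical tests. The flow algorithm of Theorem 3.4 and the assembly in Lemma 3.5 serve the operation count and are not proposed for implementation. The error bound of Theorem 4.2 holds with any exact flow solver. Our assumptions on the data are stronger than those of [18]: unbounded loads, rough thresholds and non-Euclidean norms are not covered.
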